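\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Nstop}{N_{\rm stop}}
\newcommand{\Nfix}{N_{\rm fix}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Noisy fidelity tests in pure-state learning: optimal sample complexity and a sharp search threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many copies are needed to learn a pure state in dimension $d$ when each copy undergoes one adaptively chosen rank-one yes-or-no test, the measurement used in single-shot measurement learning (SSML). The recorded bits are flipped independently, with known false-success and false-failure rates $q_+,q_-\le 1/6$. For infidelity $\epsilon\le 1/10$ and error probability $\delta\le 1/10$, the least expected number of copies is, up to absolute constants, $d^2/\epsilon+q_+d^2\ln d+\epsilon^{-1}\min\{1+q_-/\epsilon,d\}\ln(1/\delta)$. False successes therefore raise the cost of \emph{search}, and false failures raise the cost of \emph{certification}. With a fixed budget the last term becomes $(d/\epsilon+q_+d^2)\ln(1/\delta)$, so a stopping rule can save a factor of order $d^2$. We also find the leading constant when $d\to\infty$, $\delta\to0$ and $\ln(1/\delta)=o(\ln d)$. For a symmetric flip rate $q$, the number of copies is then asymptotic to $d^2[(\chi-1)\ln d+\chi(1-\epsilon)/\epsilon]$, where $\chi=(1-2q)^{-2}$. For fixed $0<q\le1/6$ and $d\to\infty$, the best mean fidelity jumps from zero to one at $(\chi-1)d^2\ln d$ copies. The lower bounds hold for every adaptive choice of these tests, with unlimited classical memory and computation.
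\end{abstract}

\maketitle

%---------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%---------------------------------------------------------------

One of the simplest experiments on a quantum source is a fidelity test: rotate a copy, ask whether it equals a fiducial state, and record one bit. Single-shot measurement learning (SSML) builds a learning loop from this test alone, and halts after $M_H$ successes in a row~\cite{Lee2018,Lee2021}. Self-guided tomography uses the same measurement~\cite{Ferrie2014}.

Bang~\cite{Bang2026} recently studied SSML as a stopping-time problem, asking how its cost depends on the strength of the certificate, the dimension $d$, and the reliability of the recorded bit. That work splits the cost into search and certification, and shows that a flip rate $q$ makes the halting time exponential in $qM_H$. Its search bound is conditional and leaves the dependence on $d$ unspecified, and its noise bound concerns one halting rule. It therefore leaves open which of these costs belong to SSML and which must be paid by every learner that uses noisy fidelity tests.

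We answer this question for independent flips at known rates of at most $1/6$. {\bf Theorem~\ref{thm:main}} gives the optimal sample complexity up to absolute constants, jointly in the dimension, the accuracy, the confidence, and the two flip rates. The optimum is indeed a sum of a search cost and a certification cost, and the two respond to different errors. False failures increase only the certification cost, by a factor of at most order $d$. False successes increase only the search cost. The same theorem gives the fixed-budget optimum, and so measures exactly what a stopping rule is worth.

Our second result is a threshold that no halting rule can remove. With a fixed positive false-success rate $q_+$ and large $d$, every learner remains almost orthogonal to a random state for order $q_+d^2\ln d$ copies. A vanishing fraction of further copies then suffices to learn it. {\bf Theorem~\ref{thm:sharp}} locates this transition and gives the leading constant of the cost of all further accuracy.

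Several earlier results frame ours. Unrestricted measurements on $N$ copies achieve mean fidelity $(N+1)/(N+d)$~\cite{Massar1995,Hayashi1998}. Noiseless fidelity tests have been studied as a bandit problem~\cite{Lumbreras2024,Lumbreras2026}. Ref.~\cite{Senge2026} reports their optimal regret and a lower bound of order $d^2/N$ on the mean infidelity, so we do not claim the noiseless order $d^2/\epsilon$ as new. The closest noisy problem is bandit phase retrieval, with real vectors and Gaussian noise, whose initial search is known to cost $d^2$ up to logarithmic factors~\cite{Lattimore2021,Huang2021,Rajaraman2024}. Logarithmic delays are known for online gradient descent~\cite{BenArous2021} and for matrix--vector queries~\cite{Simchowitz2018}. To our knowledge, neither the necessity of the logarithm for all adaptive fidelity tests, nor its constant, nor the two confidence laws were known.

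The search bound starts from the van Trees method of summing Fisher information~\cite{Gill1995,Gill2000,Barnes2020}. The new ingredient is a potential that discards information about directions the learner has already found. The protocols adapt spectral estimation~\cite{Guta2020}, the noisy power method~\cite{Hardt2014,Huang2021}, and paired probes~\cite{Ferrie2014}. The change-of-measure bounds and the search-then-confirm design come from sequential testing~\cite{Chernoff1959,Yamamoto1979}.

%---------------------------------------------------------------
\section{Learning model and notation}\label{sec:model}
%---------------------------------------------------------------

\subsection{Physical setting and single-shot measurement}

A device emits copies of an unknown unit vector $\psi\in\mathbb{C}^d$, where $d\ge2$. At step $n$ the learner chooses a unit vector $\phi_n$, the \emph{probe}, and tests a fresh copy against the projector onto $\phi_n$. The test succeeds with probability $u_n:=|\ip{\phi_n}{\psi}|^2$. In SSML, $\phi_n$ is the fiducial state rotated by the inverse of the current control. Here every probe is available.

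Let $Y_n=1$ denote a recorded success and $Y_n=0$ a recorded failure. Let $\mathcal{F}_n$ be generated by $Y_1,\dots,Y_n$ and the learner's random seed. The probe $\phi_n$ may be any $\mathcal{F}_{n-1}$-measurable unit vector.

\subsection{Noise model}

\begin{assumption}[Independent label flips]\label{ass:noise}
A failure is recorded as a success with probability $q_+$, and a success as a failure with probability $q_-$, independently at each step. The rates $q_\pm\in[0,1/6]$ are known.
\end{assumption}

This assumption is in force throughout. The symmetric and false-negative models of Ref.~\cite{Bang2026} are the cases $q_+=q_-$ and $q_+=0$. A test with overlap $u$ is recorded as a success with probability
\begin{equation}
p(u):=q_++cu,\qquad c:=1-q_+-q_-\ge 2/3 .
\end{equation}
Define
\begin{equation}
\kappa_\pm:=\frac{q_\pm(1-q_\pm)}{c^2},\qquad \chi:=1+\big(\sqrt{\kappa_+}+\sqrt{\kappa_-}\big)^2 .
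\end{equation}
The unbiased estimate $(Y-q_+)/c$ of $u$ has variance
\begin{equation}
V(u):=\frac{p(u)(1-p(u))}{c^2}=u(1-u)+\kappa_+(1-u)+\kappa_-u\ \ge\ \chi\,u(1-u).
\label{eq:V}
\end{equation}
The inequality follows by minimizing $\kappa_+/u+\kappa_-/(1-u)$.

We write $C$ for absolute constants that may change from line to line, and $\asymp$ for equality up to such constants. Thus $\kappa_\pm\asymp q_\pm$ and $\chi\asymp1$. Constants in $O_\tau(\cdot)$ depend only on an auxiliary parameter $\tau$.

%---------------------------------------------------------------
\section{Stopping-time formulation and main results}\label{sec:results}
%---------------------------------------------------------------

\subsection{Sample-complexity metrics}

A learner halts at a stopping time $T$ and outputs an $\mathcal{F}_T$-measurable unit vector $\hat\psi$.

\begin{definition}[Expected and fixed-budget sample complexity]
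A learner is $(\epsilon,\delta)$-correct if, for every $\psi$, it halts with $1-|\ip{\hat\psi}{\psi}|^2\le\epsilon$ with probability at least $1-\delta$. Among such learners, $\Nstop$ is the infimum of $\sup_\psi\E_\psi[T]$, and $\Nfix$ is the least deterministic upper bound on $T$.
\end{definition}

Clearly $\Nstop\le\Nfix$. We put $\Lambda:=\ln(1/\delta)$.

\subsection{Search versus certification}

\begin{theorem}[Optimal sample complexity]\label{thm:main}
Under {\bf Assumption~\ref{ass:noise}}, for all $d\ge2$ and $\epsilon,\delta\in(0,1/10]$,
\begin{align}
\Nstop&\asymp \frac{d^2}{\epsilon}+q_+d^2\ln d+\min\Big\{1+\frac{q_-}{\epsilon},\,d\Big\}\frac{\Lambda}{\epsilon},\label{eq:stop}\\
\Nfix&\asymp \frac{d^2}{\epsilon}+q_+d^2\ln d+\Big(\frac{d}{\epsilon}+q_+d^2\Big)\Lambda .\label{eq:fix}
\end{align}
\end{theorem}

The first two terms are the search cost. In high dimension we can determine it exactly. Let
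\begin{equation}
\mathcal{N}:=d^2\Big[4\kappa_+\ln d+\chi\,\frac{1-\epsilon}{\epsilon}\Big].
\end{equation}

\begin{theorem}[Sharp search law]\label{thm:sharp}
Let $d\to\infty$ and $\delta\to0$ with $\Lambda=o(\ln d)$. Under {\bf Assumption~\ref{ass:noise}}, uniformly in $\epsilon\in(0,1/2]$ and $q_\pm\in[0,1/6]$,
\begin{equation}
\Nstop=(1+o(1))\,\mathcal{N},\qquad \Nfix=(1+o(1))\,\mathcal{N}.
\end{equation}
\end{theorem}

For $q_+=q_-=q$ we have $\chi=(1-2q)^{-2}$ and $4\kappa_+=\chi-1$, which gives the formula in the abstract. Secs.~\ref{sec:search} and~\ref{sec:cert} prove the lower bounds, and Sec.~\ref{sec:protocols} constructs the protocols.

%---------------------------------------------------------------
\section{Search analysis: accuracy cost and noise-induced delay}\label{sec:search}
%---------------------------------------------------------------

In this section $\psi$ is Haar distributed, and all expectations include this average. A lower bound on $\E[T]$ is then also a worst-case bound.

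\subsection{The score and an integration-by-parts identity}

With $p_t:=p(u_t)$, define the score vector
\begin{equation}
S_n:=\sum_{t\le \min(n,T)}\frac{c\,(Y_t-p_t)}{p_t(1-p_t)}\,\ip{\phi_t}{\psi}\,(1-\psi\psi^\dagger)\phi_t .
\label{eq:score}
\end{equation}
Terms with $p_t\in\{0,1\}$ are set to zero. Conditioned on $\psi$, the sequence $S_n$ is a martingale. Hence
\begin{equation}
J_n:=\E\|S_n\|^2=\E\sum_{t\le\min(n,T)}\frac{u_t(1-u_t)}{V(u_t)} .
\label{eq:J}
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let the event $A$, the subspace $K$ of dimension $k$, and the unit vector $e\in K$ be $\mathcal{F}_n$-measurable. Let $y$ be the projection of $\psi$ on $K$, and put
\begin{equation}
f:=|\ip{e}{\psi}|^2/\|y\|^2,\qquad v:=\ip{e}{\psi}\,e-fy .
\end{equation}
For every smooth real function $\mu$ on $[0,1]$,
\begin{equation}
\E\big[\mathbf{1}_A\,\mu(f)\ip{v}{S_n}\big]=\E\big[\mathbf{1}_A\big((kf-1)\mu(f)-f(1-f)\mu'(f)\big)\big].
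\label{eq:ibp}
\end{equation}
Moreover, $\|v\|^2=\|y\|^2f(1-f)\le|\ip{e}{\psi}|^2$.
\end{lemma}

\begin{proof}---The norm is a direct calculation. For the identity, fix the seed and one record of labels. This fixes $A$, $K$, $e$ and all the probes. Write $\psi=z/\|z\|$ with $z$ a standard complex Gaussian vector. Let $\mathcal{L}(z)$ be the probability of the record, and let $\bar\partial$ be the gradient in $\bar z$.

On the unit sphere, $\bar\partial u_t=\ip{\phi_t}{\psi}(1-\psi\psi^\dagger)\phi_t$. By homogeneity, $\bar\partial\mathcal{L}=\mathcal{L}S_n/\|z\|$. This also holds at zeros of $\mathcal{L}$, since they are minima.

Define $y(z)$, $f(z)$ and $v(z)$ by the same formulas with $z$ in place of $\psi$. Then $\bar\partial f=v/\|y\|^2$ and $\ip{v}{y}=\ip{v}{z}=0$. Consequently
\begin{equation}
\sum_i\bar\partial_i\big[\mu(f)\bar v_i\big]=(1-kf)\mu(f)+f(1-f)\mu'(f).
\end{equation}
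Apply the Gaussian identity $\E[\bar\partial_iH]=\E[z_iH]$ to the Lipschitz function $H=\mathcal{L}\mu(f)\bar v_i$, and sum over $i$. The right-hand side vanishes because $\ip{v}{z}=0$. Since $v(z)=\|z\|v(\psi)$, summing over records in $A$ and averaging over the seed gives Eq.~(\ref{eq:ibp}).
\end{proof}

\subsection{The cost of accuracy}

\begin{lemma}[Fisher information bounds the fidelity odds]\label{lem:odds}
Let $d\ge3$, and let $F$ be the fidelity of an $\mathcal{F}_n$-measurable estimate. Then
\begin{equation}
J_n\ge(d-2)^2\,\E\Big[\frac{F}{1-F}\Big]-2(d-2).
\end{equation}
\end{lemma}

\begin{proof}---Use {\bf Lemma~\ref{lem:ibp}} with $K=\mathbb{C}^d$, with $e$ the estimate, and with $\mu(f)=1/(1-f+\eta)$ for $\eta>0$. Put $a:=\E[F\mu(F)]$. Since $\mu'=\mu^2$ and $(1-F)\mu(F)\le1$, the right-hand side of Eq.~(\ref{eq:ibp}) is at least $(d-2)a-1$. By Cauchy--Schwarz, the left-hand side is at most $\sqrt{aJ_n}$. If $(d-2)a\ge1$, squaring gives $J_n\ge(d-2)^2a-2(d-2)$. Otherwise this inequality is trivial. Let $\eta\to0$ and use monotone convergence.
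\end{proof}

\subsection{A universal delay caused by false successes}

Eq.~(\ref{eq:J}) counts repeated information about a single direction as if it were new. To obtain the exact delay, we set aside every direction in which the learner has already found a substantial overlap.

\begin{theorem}[Noise-induced delay]\label{thm:delay}
Let $q_+>0$ and $\tau\in(0,1/2]$. For every learner, every $n\ge0$, and every $\mathcal{F}_n$-measurable unit vector $\phi$,
\begin{equation}
\E|\ip{\phi}{\psi}|^2\le\frac{32}{\tau^2d}\exp(\gamma n),\qquad
\gamma:=\frac{1+\tau}{(1-\tau)^3}\,\frac{1}{4\kappa_+d^2}.
\label{eq:delay}
\end{equation}
\end{theorem}

\begin{proof}---By adding tests whose outcomes are ignored, we may assume that the learner never halts and that $\phi$ is its next probe. Put
\begin{equation}
D:=(1-\tau)d,\qquad \theta:=\frac{2}{\tau D},\qquad \Gamma:=(1-\tau)D^2 .
\end{equation}

\smallskip
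\noindent{\bf Reference spaces.} We construct increasing subspaces $\mathcal{R}_n$, starting from $\mathcal{R}_0=\{0\}$. If $\dim\mathcal{R}_n>\tau d$, we freeze the run: no further test is made and the subspace no longer changes. From here on, $S_n$ is the score of this stopped experiment.

If the run is not frozen, let $e$ be the unit vector along the component of $\phi_{n+1}$ orthogonal to $\mathcal{R}_n$, when that component is nonzero. Let $A$ be the event that $e$ is defined and
\begin{equation}
\E\big[|\ip{e}{\psi}|^2\,\big|\,\mathcal{F}_n\big]>\theta .
\label{eq:adjoin}
\end{equation}
On $A$ set $\mathcal{R}_{n+1}=\mathcal{R}_n\oplus\mathbb{C}e$, and otherwise set $\mathcal{R}_{n+1}=\mathcal{R}_n$. Test $n+1$ is performed after this decision.

Let $\Pi_n$ project onto $\mathcal{R}_n$, and let $Q_n$ project onto $(\mathcal{R}_n+\mathbb{C}\psi)^\perp$. Define
\begin{equation}
X_n:=\E\|\Pi_n\psi\|^2,\qquad \Psi_n:=X_n+\Gamma^{-1}\E\|Q_nS_n\|^2 .
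\end{equation}
Then $\Psi_0=0$, and Eq.~(\ref{eq:adjoin}) gives $X_n\ge\theta\,\E[\dim\mathcal{R}_n]$.

\smallskip
\noindent{\bf Enlarging the space does not increase the potential.} Apply {\bf Lemma~\ref{lem:ibp}} with $K=\mathcal{R}_n^\perp$ and $\mu=1$. Write $a:=|\ip{e}{\psi}|^2$. On $A$ we have $k\ge D$ and $f\ge a$. Also $v=\ip{e}{\psi}Q_ne$, which lies in the range of the projector $Q_n-Q_{n+1}$. With $R:=\|(Q_n-Q_{n+1})S_n\|$, we obtain
\begin{equation}
D\,\E[\mathbf{1}_Aa]-\Prb(A)\le\E[\mathbf{1}_A\sqrt a\,R]\le\frac D2\E[\mathbf{1}_Aa]+\frac{\E[R^2]}{2D}.
\end{equation}
By Eq.~(\ref{eq:adjoin}), $\Prb(A)\le(\tau D/2)\E[\mathbf{1}_Aa]$. Therefore $\Gamma\,\E[\mathbf{1}_Aa]\le\E[R^2]$. Since $X_{n+1}-X_n=\E[\mathbf{1}_Aa]$, this says that
\begin{equation}
X_{n+1}+\Gamma^{-1}\E\|Q_{n+1}S_n\|^2\le\Psi_n .
\label{eq:enlarge}
\end{equation}

\smallskip
\noindent{\bf One test adds little.} The projector $Q_{n+1}$ is determined by $\psi$ and $\mathcal{F}_n$. By the martingale property,
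\begin{equation}
\E\|Q_{n+1}S_{n+1}\|^2=\E\|Q_{n+1}S_n\|^2+\E[I],\qquad I:=\frac{u\,\|Q_{n+1}\phi_{n+1}\|^2}{V(u)},
\end{equation}
where $u=u_{n+1}$, and $I=0$ on frozen runs. On other runs put
\begin{equation}
\sigma:=\|(1-\Pi_{n+1})\phi_{n+1}\|,\qquad W:=\|\Pi_{n+1}\psi\|+2\,\mathbf{1}_{\{\sigma>0\}}|\ip{e}{\psi}| ,
\end{equation}
and put $W=0$ on frozen runs. Decomposing the probe gives $\sqrt u\le\sqrt{1-\sigma^2}\,\|\Pi_{n+1}\psi\|+\sigma|\ip{e}{\psi}|$. Hence
\begin{equation}
u\le W^2,\qquad u\sigma^2\le W^2/4,\qquad \|Q_{n+1}\phi_{n+1}\|^2\le\min\{\sigma^2,1-u\}.
\end{equation}
If $p(u)\le1-q_+$, then $V(u)\ge\kappa_+$ and $I\le u\sigma^2/\kappa_+$. Otherwise we use $1-p(u)\ge c(1-u)$ and $q_+\le c/4$ to get $I\le cu/(1-q_+)\le u/(4\kappa_+)$. In both cases $I\le W^2/(4\kappa_+)$.

When $\sigma>0$, Eq.~(\ref{eq:adjoin}) has failed. Together with Eq.~(\ref{eq:enlarge}), this gives
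\begin{equation}
\E[W^2]\le(1+\tau)X_{n+1}+(1+1/\tau)\,4\theta\le(1+\tau)(\Psi_n+4\theta/\tau).
\label{eq:W}
\end{equation}

\smallskip
\noindent{\bf Iteration.} We have shown that $\Psi_{n+1}\le\Psi_n+\gamma(\Psi_n+4\theta/\tau)$. It follows that $\Psi_n+4\theta/\tau\le(4\theta/\tau)\exp(\gamma n)$. The run is frozen before test $n+1$ with probability at most $X_n/(\theta\tau d)\le\Psi_n/2$. Unfrozen runs agree with the original experiment and satisfy $u_{n+1}\le W^2$. In the original experiment, therefore,
\begin{equation}
\E[u_{n+1}]\le\Psi_n/2+\E[W^2]\le(8\theta/\tau)\exp(\gamma n).
\end{equation}
Since $8\theta/\tau\le32/(\tau^2d)$, this proves Eq.~(\ref{eq:delay}).
\end{proof}

\subsection{The two search costs add}

\begin{proposition}[Search lower bound]\label{prop:search}
For each $\tau\in(0,1/10]$ there is $d_\tau$ such that $\Nstop\ge(1-\delta-6\tau)\,\mathcal{N}$ whenever $d\ge d_\tau$, $\epsilon\le1/2$ and $\delta\le1/10$.
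\end{proposition}

\begin{proof}---Take an $(\epsilon,\delta)$-correct learner. If $q_+=0$, put $n_0=0$. Otherwise put
\begin{equation}
n_0:=\lfloor(1-\tau)\gamma^{-1}\ln d\rfloor\ge(1-5\tau)\,4\kappa_+d^2\ln d-1 .
\end{equation}
In the latter case, {\bf Theorem~\ref{thm:delay}} and Markov's inequality bound the probability of halting by time $n_0$ with fidelity at least $1/2$ by $O_\tau(d^{-\tau})$. Hence $\Prb(T>n_0)\ge1-\delta-O_\tau(d^{-\tau})$. Eq.~(\ref{eq:V}) gives $u(1-u)/V(u)\le u/\kappa_+$, so summing Eq.~(\ref{eq:delay}) also yields
\begin{equation}
J_{n_0}\le\frac{32\exp(\gamma n_0)}{\tau^2d\,\kappa_+\gamma}=O_\tau(d^{2-\tau}).
\end{equation}
If $q_+=0$, then $J_{n_0}=0$.

By Eq.~(\ref{eq:V}), each later test contributes at most $1/\chi$ to Eq.~(\ref{eq:J}). Apply {\bf Lemma~\ref{lem:odds}} to an estimate that equals $\hat\psi$ on $\{T\le n\}$, and let $n\to\infty$. This gives
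\begin{equation}
J_{n_0}+\frac{\E[(T-n_0)_+]}{\chi}\ge(d-2)^2(1-\delta)\frac{1-\epsilon}{\epsilon}-2d .
\end{equation}
Now use $\E[T]\ge n_0\Prb(T>n_0)+\E[(T-n_0)_+]$. Since $\mathcal{N}\ge d^2$, the error terms total at most $\tau\mathcal{N}$ for large $d$.
\end{proof}

%---------------------------------------------------------------
\section{Certification analysis: the cost of confidence}\label{sec:cert}
%---------------------------------------------------------------

\subsection{Evidence against nearby states}

Let $\kl(\cdot\|\cdot)$ be the binary relative entropy. Fix $\psi$ and $r\in(0,1/2]$, and consider the random neighbor
\begin{equation}
\psi':=\sqrt{1-r}\,\psi+\sqrt r\,g ,
\label{eq:neighbor}
\end{equation}
where $g$ is a uniform unit vector orthogonal to $\psi$. For a probe $\phi$, let $u$ and $u'$ be its overlaps with $\psi$ and $\psi'$, and let $\bar u:=\E[u']$.

\begin{lemma}[Evidence per test]\label{lem:kl}
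With $b:=1/(d-1)$, every probe satisfies
\begin{align}
\E\,\kl\big(p(\bar u)\,\|\,p(u')\big)&\le23\,rb,\label{eq:kl1}\\
\E\,\kl\big(p(u)\,\|\,p(u')\big)&\le\frac{2r^2}{r+\kappa_-}+48\,rb .\label{eq:kl2}
\end{align}
\end{lemma}

\begin{proof}---Write $|\ip{\phi}{g}|^2=(1-u)B$, where $B$ is the squared modulus of one coordinate of a uniform unit vector in $\mathbb{C}^{d-1}$. Then $\E[B]=b$ and $\Prb(B\le tb)\le t$, so $\E\ln(b/B)\le1$. We have $u'=m+w\cos\alpha$ with an independent uniform phase $\alpha$, where
\begin{equation}
m=(1-r)u+r(1-u)B,\qquad w^2=4r(1-r)u(1-u)B,\qquad 0\le w\le\min\{m,1-m\}.
\end{equation}
Both $1-m$ and $1-\bar u$ lie between $ru+(1-u)/2$ and $ru+(1-u)$.

\smallskip
\noindent{\bf First bound.} By data processing it suffices to bound $\E\,\kl(\bar u\|u')$. For $0\le t\le1$, the phase average of $-\ln(1+t\cos\alpha)$ equals $-\ln[(1+\sqrt{1-t^2})/2]\le t^2$. Therefore
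\begin{equation}
\E_\alpha\,\kl(\bar u\|u')\le\kl(\bar u\|m)+\frac{\bar uw^2}{m^2}+\frac{(1-\bar u)w^2}{(1-m)^2}.
\end{equation}
Using $\bar u\le(1-r)u+rb$ and $m\ge(1-r)u$, the second term is at most $4rB+rb$. The third is at most $2w^2/(1-m)\le16rB$.

For the first term, write $\kl(\bar u\|m)=h(\bar u,m)+h(1-\bar u,1-m)$ with $h(x,y):=x\ln(x/y)-x+y$. The log-sum inequality gives $h(\bar u,m)\le r\,h(b,B)$, whose mean is at most $rb$. The inequality $h(x,y)\le(x-y)^2/y$ gives $h(1-\bar u,1-m)\le r(B-b)^2$, whose mean is also at most $rb$. Adding these bounds proves Eq.~(\ref{eq:kl1}).

\smallskip
\noindent{\bf Second bound.} The left-hand side of Eq.~(\ref{eq:kl2}) equals
\begin{equation}
\kl\big(p(u)\|p(\bar u)\big)+p(u)\,\E\ln\frac{p(\bar u)}{p(u')}+(1-p(u))\,\E\ln\frac{1-p(\bar u)}{1-p(u')}.
\end{equation}
Both expectations are nonnegative by Jensen's inequality. Since $p(u)\le2p(\bar u)$ and $1-p(u)\le2(1-p(\bar u))$, Eq.~(\ref{eq:kl1}) bounds the last two terms together by $46rb$. The first term is at most
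\begin{equation}
\frac{(u-\bar u)^2}{V(\bar u)}\le\frac{r^2u^2+r^2(1-u)^2b^2}{V(\bar u)}\le\frac{2r^2}{r+\kappa_-}+2rb .
\end{equation}
Here we used $V(\bar u)\ge\bar u(1-\bar u+\kappa_-)$, which is at least $u(r+\kappa_-)/2$ and also at least $rb(1-u)^2/2$.
\end{proof}

\subsection{Stopping rules versus fixed budgets}

\begin{proposition}[Confidence lower bounds]\label{prop:conf}
For $d\ge2$ and $\epsilon,\delta\in(0,1/10]$,
\begin{equation}
\Nstop\ge\frac1C\min\Big\{1+\frac{q_-}{\epsilon},d\Big\}\frac{\Lambda}{\epsilon},\qquad
\Nfix\ge\frac1C\Big(\frac d\epsilon+q_+d^2\Big)\Lambda .
\end{equation}
\end{proposition}

\begin{proof}---Suppose an event has probability at least $1/2$ under one law and at most $\delta$ under another. By data processing, the relative entropy of the first law with respect to the second is at least $\Lambda/2-\ln2\ge\Lambda/6$. For two laws of the record, the chain rule writes this relative entropy as the expected sum of the binary relative entropies of the tests. For a stopped record we truncate at time $n$ and let $n\to\infty$. Take $r=5\epsilon$ in Eq.~(\ref{eq:neighbor}), and recall that the square root of the infidelity is a metric.

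\smallskip
\noindent{\bf Stopping rules.} No output is within infidelity $\epsilon$ of both $\psi$ and $\psi'$. The event of a correct output for $\psi$ thus has probability at least $1-\delta$ under $\psi$, and at most $\delta$ under each $\psi'$. Averaging over $\psi'$ and using Eq.~(\ref{eq:kl2}),
\begin{equation}
\E_\psi[T]\Big(\frac{2r^2}{r+\kappa_-}+48rb\Big)\ge\frac\Lambda6 .
\end{equation}
This is the first claim.

\smallskip
\noindent{\bf Fixed budgets.} Consider two joint laws of $\psi'$ and the record. In the reference law, every label is drawn with probability $p(\bar u)$, independently of $\psi'$. In the true law, labels are drawn from $\psi'$. The neighbors defined by $g$ and $-g$ have mutual infidelity $4r(1-r)>4\epsilon$. Hence the output is incorrect for $\psi'$ with probability at least $1/2$ in the reference law, and at most $\delta$ in the true law. The budget applies under both laws, so Eq.~(\ref{eq:kl1}) gives $23rb\,\Nfix\ge\Lambda/6$. This proves the term $d\Lambda/\epsilon$, which dominates the other term when $d=2$.

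For $d\ge3$ and $q_+>0$, repeat the argument with $\psi'$ Haar distributed and $\bar u=1/d$. In the reference law the output is correct with probability $\epsilon^{d-1}\le1/2$. Since $u'$ has density $(d-1)(1-u')^{d-2}$,
\begin{equation}
\E\,\kl\big(p(1/d)\|p(u')\big)\le\E\,\frac{u'^2+d^{-2}}{\kappa_+(1-u')}
=\frac1{\kappa_+}\Big[\frac{2}{d(d-2)}+\frac{d-1}{d^2(d-2)}\Big]\le\frac{8}{\kappa_+d^2}.
\end{equation}
This proves the term $q_+d^2\Lambda$.
\end{proof}

\begin{remark}[Why stopping helps]
The reference law imitates a mixed state, and carries no information about which neighbor is present. A fixed-budget learner must answer even when its record happens to look like this. A sequential learner can keep measuring, and the event is too rare to affect its expected cost.
\end{remark}

%---------------------------------------------------------------
\section{Matching protocols}\label{sec:protocols}
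%---------------------------------------------------------------

We use four standard facts.
\begin{itemize}
\item[(i)] {\em Bernstein's inequality}~\cite[Thm.~2.10]{Boucheron2013}.---Suppose a real variable satisfies $\E|Z|^j\le j!\,vb^{j-2}/2$ for all integers $j\ge2$. With probability at least $1-2e^{-t}$, the average of $n$ independent copies is within $\sqrt{2vt/n}+bt/n$ of $\E[Z]$.
\item[(ii)] {\em Nets}~\cite[Ch.~4]{Vershynin2018}.---The unit sphere of $\mathbb{C}^k$ has a $1/4$-net of at most $9^{2k}$ points $\nu$. For a vector $Z$ and a Hermitian matrix $M$, one has $\|Z\|\le2\max_\nu|\re\ip{\nu}{Z}|$ and $\|M\|\le2\max_\nu|\ip{\nu}{M\nu}|$.
\item[(iii)] {\em Moments}.---If $g$ is a uniform unit vector in a $k$-dimensional subspace and $\|\nu\|\le1$, then $\E[(k|\ip{\nu}{g}|^2)^j]\le j!$.
\item[(iv)] {\em Random projections}~\cite[Lemma~2.2]{Dasgupta2003}.---Call a $k$-dimensional subspace \emph{typical} if the projection $y$ of $\psi$ on it satisfies $k/(2d)\le\|y\|^2\le2k/d$. A Haar-random subspace is typical with probability at least $1-2e^{-k/6}$. The whole space is always typical.
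\end{itemize}

\subsection{Search by doubling the dimension}

\begin{lemma}[Seed and interference steps]\label{lem:steps}
Let $K$ be a known typical subspace of dimension $k\ge2$, let $y$ be the projection of $\psi$ on $K$, and let $t\ge1$. Each of the following succeeds with probability at least $1-e^{-t}$.
\begin{itemize}
\item[(a)] With $C(d+q_+d^2)(k+t)$ copies, one finds a unit $w\in K$ with $|\ip{w}{\psi}|^2\ge\|y\|^2/2$.
\item[(b)] Given a unit $w\in K$ with $|\ip{w}{\psi}|^2\ge\|y\|^2/16$ and $\eta\in(0,1/2]$, with $C(d+q_+d^2/k)(k+t)/\eta$ copies one finds a unit $w'\in K$ with $|\ip{w'}{\psi}|^2\ge(1-\eta)\|y\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}---A test with overlap $u$ satisfies $\E|Y-q_+|^j\le q_++u$ for $j\ge2$.

\smallskip
\noindent{\bf Seed.} Use $n$ independent uniform probes $g\in K$, and let $M$ be the average of $k(Y-q_+)gg^\dagger$. On $K$,
\begin{equation}
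\E[M]=\frac{c\,(\|y\|^2+yy^\dagger)}{k+1},
\end{equation}
whose spectral gap is $c\|y\|^2/(k+1)\ge1/(6d)$. By (iii) and H\"older's inequality, the $j$th absolute moment of $k(Y-q_+)|\ip{\nu}{g}|^2$ is at most $q_+j!+(2/d)(j+1)!$. Thus (i) applies with $v=8(q_++2/d)$ and $b=2$. A union bound over the net gives $\|M-\E[M]\|\le1/(24d)$ at the stated cost. A top eigenvector $w$ of $M$ then has $\ip{w}{\E[M]w}$ within half the gap of the top eigenvalue of $\E[M]$. This is claim (a).

\smallskip
\noindent{\bf Interference.} Draw a uniform unit $g\in K$ orthogonal to $w$. Test the probes $w$ and $(w\pm g)/\sqrt2$, with outcomes $Y_0$ and $Y_\pm$. Then $\E[Y_+-Y_-\,|\,g]=2c\re(\ip{g}{\psi}\ip{\psi}{w})$. Hence the vector
\begin{equation}
Z:=(Y_0-q_+)\,w+(k-1)(Y_+-Y_-)\,g
\end{equation}
has mean $c\ip{\psi}{w}y$, of norm at least $k/(12d)$. Every probe in $K$ is recorded as a success with probability at most $q_++2k/d$. So (i) applies to $\re\ip{\nu}{Z}$ with $v=Ck(q_++k/d)$ and $b=2\sqrt k$. By (ii), with probability at least $1-e^{-t}$, the average of $n$ such vectors differs from its mean by at most
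\begin{equation}
C\sqrt{\frac{k(q_++k/d)(k+t)}{n}}+\frac{C\sqrt k\,(k+t)}{n}.
\end{equation}
At the stated cost this is at most $\sqrt\eta\,k/(12d)$. The sine of the angle between the average and $y$ is then at most $\sqrt\eta$, and we normalize the average to obtain $w'$.
\end{proof}

\begin{proposition}[Fixed-budget search]\label{prop:doubling}
Let $1\le k\le d$ and $\delta\le1/10$. A fixed budget of $C[(d+q_+d^2)\Lambda+q_+d^2\ln k+kd]$ copies yields a unit vector of fidelity at least $k/(4d)$, with probability at least $1-\delta$.
\end{proposition}

\begin{proof}---Choose a Haar-random basis. Let $K_j$ be spanned by its first $k_j:=\min\{d,2^j\lceil C_0\Lambda\rceil\}$ vectors, where $j$ runs from $0$ to the first index with $k_j\ge k$. For a large absolute constant $C_0$, fact (iv) shows that all $K_j$ are typical except with probability $\delta/3$.

Apply {\bf Lemma~\ref{lem:steps}}(a) in $K_0$ with $t=\ln(3/\delta)$. Then apply part (b) in each later $K_j$, with $\eta=1/2$ and $t=k_j$. The vector obtained in $K_{j-1}$ has fidelity at least $k_{j-1}/(4d)$, and the projection on $K_j$ has squared norm at most $4k_{j-1}/d$. The hypothesis of (b) therefore holds by induction.

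The later steps fail with total probability at most $\sum_{j\ge1}e^{-k_j}\le\delta/3$. The seed costs $C(d+q_+d^2)\Lambda$. Step $j$ costs $C(q_+d^2+k_jd)$, there are at most $1+\log_2k$ such steps, and their dimensions sum to at most $Ck$.
\end{proof}

\subsection{A counting certificate and the optimal sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]---We treat the three bounds in turn.

\smallskip
\noindent{\bf Lower bounds.} The terms containing $\Lambda$ are given by {\bf Proposition~\ref{prop:conf}}. For $d$ above an absolute constant, the search terms follow from {\bf Proposition~\ref{prop:search}} with $\tau=1/10$. For smaller $d$ they are at most $C/\epsilon$, which is covered by the terms containing $\Lambda$.

\smallskip
\noindent{\bf Fixed budget.} Apply {\bf Proposition~\ref{prop:doubling}} with $k=d$ and error probability $\delta/2$. Follow it by {\bf Lemma~\ref{lem:steps}}(b) with $K=\mathbb{C}^d$, $\eta=\epsilon$ and $t=\ln(2/\delta)$. This last step costs $Cd(d+\Lambda)/\epsilon$, and the total is Eq.~(\ref{eq:fix}).

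\smallskip
\noindent{\bf Stopping rule.} For a tolerance $\epsilon'\le1/10$, repeat the following round until it accepts. Run the fixed-budget learner with accuracy $\epsilon'/4$ and error probability $1/10$. Test its output $n=\lceil C(q_-+\epsilon')\Lambda/\epsilon'^2\rceil$ times. Accept if at most $n(q_-+c\epsilon'/2)$ failures are recorded.

A vector of infidelity $x$ has recorded failure probability $q_-+cx$. By (i) and monotonicity in $x$, it is accepted with probability at least $9/10$ if $x\le\epsilon'/4$, and at most $\delta/4$ if $x\ge\epsilon'$. The expected number of rounds is therefore below $2$, and the accepted vector has infidelity above $\epsilon'$ with probability at most $\delta/2$. The expected cost is at most
\begin{equation}
C\Big[\frac{d^2}{\epsilon'}+q_+d^2\ln d+\Big(1+\frac{q_-}{\epsilon'}\Big)\frac{\Lambda}{\epsilon'}\Big].
\end{equation}
Taking $\epsilon'=\epsilon$ gives the first branch of the minimum in Eq.~(\ref{eq:stop}). Taking $\epsilon'=1/10$, and then applying the last step of the fixed-budget protocol, gives the second.
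\end{proof}

\subsection{Attaining the exact constant}

To match {\bf Proposition~\ref{prop:search}}, we tune the weight of the current estimate in both the probe and the update. Fix $\tau\in(0,1/10]$, and assume below that $d$ is sufficiently large in terms of $\tau$. The \emph{odds} of a fidelity $F$ are $F/(1-F)$. Put
\begin{equation}
\zeta:=d^{-\tau/4},\qquad G(s):=4\kappa_++2\sqrt{\kappa_+\chi s}+\chi s .
\end{equation}

\begin{lemma}[Tuned step]\label{lem:tuned}
Let $w$ be a known unit vector of fidelity $F$. Suppose a number $F_0<1$ is known, with $d^{\tau-1}/8\le F_0\le F\le(1+\zeta)F_0$, and let $s_0$ be its odds. For any $\beta\in(0,1/\tau]$, using at most
\begin{equation}
\frac{(1+1/d)\,d^2\,G(s_0)}{(1-2\tau)\beta}+4
\label{eq:tunedcost}
\end{equation}
copies, one obtains with probability $1-O_\tau(\zeta)$ a unit vector whose odds are at least $(1-O_\tau(\zeta))(1+1/\beta)s_0$.
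\end{lemma}

\begin{proof}---The proof has three parts.

\smallskip
\noindent{\bf Probes and cost.} For $0<x<1$, Eq.~(\ref{eq:V}) gives
\begin{equation}
\frac{V(xF_0)}{x(1-x)}=F_0^2+\frac{\kappa_+}{x}+\frac{V(F_0)}{1-x}.
\end{equation}
The infimum over $x$ is $F_0^2+(\sqrt{\kappa_+}+\sqrt{V(F_0)})^2$. After division by $1-F_0$, it equals
\begin{equation}
(1+\kappa_++\kappa_-)s_0+2\kappa_++2\sqrt{\kappa_+}\sqrt{\kappa_-s_0^2+(1+\kappa_++\kappa_-)s_0+\kappa_+}\ \le\ G(s_0).
\end{equation}
Let $x_*\in[0,1]$ be the minimizer, and take $x=\tau+(1-2\tau)x_*\in[\tau,1-\tau]$. This loses at most a factor $1/(1-2\tau)$. Define
\begin{equation}
\Delta:=\beta(1-F_0),\quad A:=\frac{d-1}{2c\sqrt{x(1-x)}},\quad \pi_0:=2c^2V(xF_0),\quad n:=\Big\lceil\frac{A^2\pi_0}{\Delta}\Big\rceil .
\end{equation}
For $i\le n$, draw a uniform unit $g_i$ orthogonal to $w$, test the probes $\sqrt x\,w\pm\sqrt{1-x}\,g_i$, and let $D_i=Y_+-Y_-$. Also test $w$ itself $\lceil n/d\rceil$ times, and let $\hat F$ be the average of $(Y-q_+)/c$ over those tests. The total cost is at most Eq.~(\ref{eq:tunedcost}). Output the normalization of
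\begin{equation}
Z:=(\hat F+\beta)\,w+\frac An\sum_{i\le n}D_ig_i .
\end{equation}

\smallskip
\noindent{\bf Fluctuations.} Let $h:=\ip{\psi}{w}\psi-Fw$. Then $\E[D_i|g_i]=4c\sqrt{x(1-x)}\re\ip{g_i}{h}$, so the vectors $\xi_i:=AD_ig_i-h$ are centered. They are orthogonal to $w$ and have norm at most $2A$. Writing $\bar\xi$ for their average,
\begin{equation}
Z=\ip{\psi}{w}\psi+\beta w+\xi,\qquad \xi:=\bar\xi+(\hat F-F)w .
\end{equation}
Since $\pi_0\ge2c^2\tau(\tau F_0+\kappa_+)$, we have $q_++F=O_\tau(\pi_0)$ and $1/d=O_\tau(\zeta\pi_0)$. The mean overlap of a pair of probes is $u_g:=xF+(1-x)|\ip{g}{\psi}|^2$, and
\begin{equation}
\E[D^2|g]=2c^2V(u_g)+\tfrac12\E[D|g]^2\le2(q_++u_g).
\end{equation}
The function $V$ is Lipschitz, $\E|u_g-xF_0|\le\zeta F_0+C/d$, and $\E[\E[D|g]^2]\le C/d$. The equality above thus gives $\E[D^2]\le(1+O_\tau(\zeta))\pi_0$. The inequality and fact (iii) give $\E[D^2|\ip{\nu}{g}|^2]=O_\tau(\pi_0/d)$ for each unit $\nu$. Also $\E(\hat F-F)^2\le dV(F)/n=O_\tau(\Delta/d)$. Therefore
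\begin{equation}
\E\|\bar\xi\|^2\le(1+O_\tau(\zeta))\Delta,\qquad \E|\ip{\nu}{\xi}|^2=O_\tau(\Delta/d).
\end{equation}
The variables $\|\xi_i\|^2$ and $\re\ip{\xi_i}{\xi_j}$, $i<j$, are pairwise uncorrelated. Hence
\begin{equation}
\mathrm{Var}\,\|\bar\xi\|^2\le\frac{\E\|\xi_1\|^4}{n^3}+\frac{2\,\E|\ip{\xi_1}{\xi_2}|^2}{n^2}
=O_\tau\Big(\frac{\Delta^2}{n\pi_0}+\frac{\Delta^2}{d}\Big)=O_\tau(d^{-2\tau}\Delta^2).
\end{equation}
The last step uses $n\pi_0\ge\tau A^2\pi_0^2$, $A\ge d-1$ and $dF_0\ge d^\tau/8$.

Let $\nu$ be a unit vector along $(1-\psi\psi^\dagger)w$, chosen arbitrarily if $F=1$. Since $dF\ge\zeta^{-4}/8$, Chebyshev's inequality shows that, with probability $1-O_\tau(\zeta)$,
\begin{equation}
\|\xi\|^2\le(1+O_\tau(\zeta))\Delta,\qquad |\ip{\psi}{\xi}|\le\zeta\sqrt{F\Delta},\qquad |\ip{\nu}{\xi}|\le\zeta\sqrt\Delta .
\end{equation}

\smallskip
\noindent{\bf New odds.} On this event, $\sqrt\Delta\le1+\beta$ gives $|\ip{\psi}{Z}|\ge(1-\zeta)(1+\beta)\sqrt{F_0}$. Moreover,
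\begin{equation}
\|(1-\psi\psi^\dagger)Z\|^2\le\beta^2(1-F)+2\zeta\beta\sqrt{(1-F)\Delta}+\|\xi\|^2\le(1+O_\tau(\zeta))\,\beta(1+\beta)(1-F_0).
\end{equation}
The ratio of the two squared norms is the claimed bound on the odds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]---The lower bound is {\bf Proposition~\ref{prop:search}}. For the upper bound, fix $\tau$ and put $s_\epsilon:=(1-\epsilon)/\epsilon$.

\smallskip
\noindent{\bf Start.} Apply {\bf Proposition~\ref{prop:doubling}} with $k=\lceil d^\tau\rceil$ and error probability $d^{-\tau}$. This gives fidelity at least $d^{\tau-1}/4$, at cost $C\tau\kappa_+d^2\ln d+o(d^2)$.

Before each tuned step, estimate the current fidelity $F$ by the average $\tilde F$ of $(Y-q_+)/c$ over $\lceil d^{2-\tau}\rceil$ tests. Set $F_0=\tilde F/(1+\zeta/3)$. As long as $F\ge d^{\tau-1}/8$, Chebyshev's inequality gives $|\tilde F-F|<\zeta F/3$ with probability $1-O(\zeta^2)$. Then $F_0<F\le(1+\zeta)F_0$. If $s$ denotes the true odds, it follows that $s_0\ge s/(1+\zeta(1+s))$.

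\smallskip
\noindent{\bf Growth.} While $s_0<\kappa_+/\tau^2$, apply {\bf Lemma~\ref{lem:tuned}} with $\beta=1/\tau$. Suppose all steps and estimates succeed. Each step then multiplies $s_0$ by at least $(1-O_\tau(\zeta))(1+\tau)\ge\exp(\tau(1-\tau))$. In particular, $F_0$ stays above $d^{\tau-1}/8$, and there are at most $\ln d/(\tau(1-\tau))$ steps.

The values of $s_0$ used in these steps increase geometrically and lie below $\kappa_+/\tau^2$. The sum of $G(s_0)-4\kappa_+$ over them is therefore $O_\tau(\kappa_+)$. The growth phase, including the estimates, costs at most
\begin{equation}
(1+C\tau)\,4\kappa_+d^2\ln d+O_\tau(\kappa_+d^2)+o(d^2).
\end{equation}

\smallskip
\noindent{\bf Finish.} Now $s_0\ge\kappa_+/\tau^2$, so $G(s_0)\le(1+3\tau)\chi s_0$. If $s_0\ge s_\epsilon$, output the current vector. Otherwise take one tuned step, with $\beta$ defined by $(1+1/\beta)s_0=(1+\tau)s_\epsilon$. This value satisfies $\beta\le1/\tau$. The step reaches odds at least $s_\epsilon$ and costs at most $(1+C\tau)\chi d^2s_\epsilon$.

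On the event that everything succeeds, the total cost is at most $(1+C\tau)\mathcal{N}$. We impose this number as a hard budget. The failure probability is at most $d^{-\tau}+O_\tau(\zeta\ln d)$, which is eventually below $\delta$ because $\Lambda=o(\ln d)$. All estimates are uniform in $\epsilon$ and $q_\pm$, and $\tau$ is arbitrary.
\end{proof}

%---------------------------------------------------------------
\section{Information-theoretic and physical interpretation}\label{sec:interpretation}
%---------------------------------------------------------------

\subsection{False successes: an all-or-nothing transition}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $q_+\in(0,1/6]$, $q_-\in[0,1/6]$ and $a>0$. As $d\to\infty$, the best Haar-averaged fidelity attainable from $\lfloor a\,d^2\ln d\rfloor$ fidelity tests tends to $0$ if $a<4\kappa_+$, and to $1$ if $a>4\kappa_+$.
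\end{corollary}

\begin{proof}---For $a<4\kappa_+$, use {\bf Theorem~\ref{thm:delay}} with small $\tau$. For $a>4\kappa_+$, use {\bf Theorem~\ref{thm:sharp}} with $\epsilon=\delta=(\ln d)^{-1/2}$.
\end{proof}

The mechanism resembles homodyne detection. An uninformed probe succeeds with probability $1/d$, far below the background $q_+$. The learner lifts the signal by interfering a new direction with its current estimate, which acts as a local oscillator of strength $F$. The information rate is then proportional to $F$, so $F$ grows exponentially from $1/d$. This explains the factor $\ln d$. The factor $4$ arises because a probe must divide its weight between the oscillator and the new direction, and $x(1-x)\le1/4$. {\bf Theorem~\ref{thm:delay}} shows that no other use of these tests does better to leading order.

\subsection{False failures: the value of a stopping rule}

The run-length rule certifies infidelity $\epsilon$ with $M_H\approx\Lambda/\epsilon$, and its cost is exponential in $q_-M_H$~\cite{Bang2026}. Eq.~(\ref{eq:stop}) shows how much of this loss is unavoidable. The optimal certification cost has three regimes:
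\begin{equation}
\frac{\Lambda}{\epsilon}\quad(q_-\le\epsilon),\qquad
\frac{q_-\Lambda}{\epsilon^2}\quad(\epsilon\le q_-\le d\epsilon),\qquad
\frac{d\Lambda}{\epsilon}\quad(q_-\ge d\epsilon).
\end{equation}
In the first two regimes it is optimal, up to constants, to freeze the probe and count failures. In the third, the learner should move the probe away from its estimate and look for interference. Since $q_+d^2\le d/\epsilon$ in that regime, $\Nstop\asymp\Nfix$ there, and stopping saves at most a constant factor.

Elsewhere the saving can be large. Without noise, and with $\Lambda\ge d^2$, the ratio $\Nfix/\Nstop$ has order $d$. For fixed $q_+>0$ and fixed $\epsilon$, the two costs have orders $d^2(\ln d+\Lambda)$ and $d^2\ln d+\Lambda$. Their ratio reaches order $d^2$ at very high confidence.

%---------------------------------------------------------------
\section{Discussion}\label{sec:discussion}
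%---------------------------------------------------------------

\subsection{Summary of contributions}

For pure states and rank-one tests under {\bf Assumption~\ref{ass:noise}}, we established three statements.

\medskip
\noindent(i) {\em Search and certification are separate costs for every learner.}---Their sum is the optimal expected sample complexity up to absolute constants. The first depends on $q_+$ and the second on $q_-$ ({\bf Theorem~\ref{thm:main}}).

\medskip
\noindent(ii) {\em Fixed budgets obey a different law.}---Their order is insensitive to false failures, and they can exceed the expected cost by a factor of order $d^2$ ({\bf Theorem~\ref{thm:main}}).

\medskip
\noindent(iii) {\em False successes create a sharp threshold.}---In high dimension, learning is delayed by $(4\kappa_++o(1))d^2\ln d$ copies at any fixed positive false-success rate ({\bf Theorem~\ref{thm:sharp}} and {\bf Corollary~\ref{cor:threshold}}).

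\subsection{Limitations and future directions}

The lower bounds apply to binary-outcome SSML and to any modification of its update or halting rule. The matching protocols need more than SSML does: they store a classical estimate, use calibrated probes, and know the noise rates. We have not shown that a controller holding only a counter can attain these bounds under noise.

We have also not treated mixed states, correlated flips, or tests of higher rank. The proof of {\bf Theorem~\ref{thm:delay}} uses the rank-one structure in an essential way. Finally, the leading constant is determined only when $d\to\infty$, $\delta\to0$ and $\Lambda=o(\ln d)$. Finding it when search and certification cost comparable amounts remains open.

\subsection{Conclusion}

Under independent label noise at known rates up to $1/6$, the exponential cost of run-length halting can be avoided. Two smaller penalties cannot. False failures multiply the cost of confidence by order $\min\{1+q_-/\epsilon,d\}$, and false successes add order $q_+d^2\ln d$ copies to the search.

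\begin{thebibliography}{99}
\bibitem{Lee2018} S.~M. Lee, J. Lee, and J. Bang, Phys. Rev. A {\bf 98}, 052302 (2018).
\bibitem{Lee2021} S.~M. Lee, H.~S. Park, J. Lee, J. Kim, and J. Bang, Phys. Rev. Lett. {\bf 126}, 170504 (2021).
\bibitem{Ferrie2014} C. Ferrie, Phys. Rev. Lett. {\bf 113}, 190404 (2014).
\bibitem{Bang2026} J. Bang, Run-length certificates in quantum learning: sample complexity and noise thresholds, arXiv:2602.10648 (2026).
\bibitem{Massar1995} S. Massar and S. Popescu, Phys. Rev. Lett. {\bf 74}, 1259 (1995).
\bibitem{Hayashi1998} M. Hayashi, J. Phys. A {\bf 31}, 4633 (1998).
\bibitem{Lumbreras2024} J. Lumbreras, M. Terekhov, and M. Tomamichel, Learning pure quantum states (almost) without regret, arXiv:2406.18370 (2024).
\bibitem{Lumbreras2026} J. Lumbreras and M. Tomamichel, Learning pure quantum states in any dimension (almost) without regret, arXiv:2605.09019 (2026).
\bibitem{Senge2026} S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141 (2026), Sec.~10.30.23.
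\bibitem{Lattimore2021} T. Lattimore and B. Hao, Bandit phase retrieval, Adv. Neural Inf. Process. Syst. {\bf 34} (2021).
\bibitem{Huang2021} B. Huang, K. Huang, S.~M. Kakade, J.~D. Lee, Q. Lei, R. Wang, and J. Yang, Optimal gradient-based algorithms for non-concave bandit optimization, Adv. Neural Inf. Process. Syst. {\bf 34} (2021).
\bibitem{Rajaraman2024} N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, Statistical complexity and optimal algorithms for nonlinear ridge bandits, Ann. Statist. {\bf 52} (2024).
\bibitem{BenArous2021} G. Ben Arous, R. Gheissari, and A. Jagannath, Online stochastic gradient descent on non-convex losses from high-dimensional inference, J. Mach. Learn. Res. {\bf 22} (2021).
\bibitem{Simchowitz2018} M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, in {\em Proc. 50th ACM Symposium on Theory of Computing} (2018).
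\bibitem{Gill1995} R.~D. Gill and B.~Y. Levit, Bernoulli {\bf 1}, 59 (1995).
\bibitem{Gill2000} R.~D. Gill and S. Massar, Phys. Rev. A {\bf 61}, 042312 (2000).
\bibitem{Barnes2020} L.~P. Barnes, Y. Han, and A. \"Ozg\"ur, Lower bounds for learning distributions under communication constraints via Fisher information, J. Mach. Learn. Res. {\bf 21} (2020).
\bibitem{Guta2020} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J.~A. Tropp, J. Phys. A {\bf 53}, 204001 (2020).
\bibitem{Hardt2014} M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, Adv. Neural Inf. Process. Syst. {\bf 27} (2014).
\bibitem{Chernoff1959} H. Chernoff, Ann. Math. Statist. {\bf 30}, 755 (1959).
\bibitem{Yamamoto1979} H. Yamamoto and K. Itoh, IEEE Trans. Inf. Theory {\bf 25}, 729 (1979).
\bibitem{Boucheron2013} S. Boucheron, G. Lugosi, and P. Massart, {\em Concentration Inequalities} (Oxford University Press, 2013).
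\bibitem{Vershynin2018} R. Vershynin, {\em High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Dasgupta2003} S. Dasgupta and A. Gupta, Random Struct. Algorithms {\bf 22}, 60 (2003).
\end{thebibliography}

\end{document}
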